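\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dv}{div}

\title{A direct multiplier proof of uniform boundary observability\\
for the spectral collocation of the elasticity system in a cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boumimez and Castro stated an observability inequality, uniform in the polynomial degree, for the Legendre--Gauss--Lobatto collocation of the isotropic elasticity system in $(-1,1)^d$. It involves the usual observation on $d$ faces and an extra second order term on the whole boundary. We prove it for $d\ge2$, Lam\'e parameters $\lambda,\mu>0$ and any time $T>8\sqrt{d/\mu}$, which removes a factor exponential in $d$ from the time. When the extra term is the full boundary residual of the scheme, the proof consists of one discrete multiplier identity and the Cauchy--Schwarz inequality. The stated inequality observes only a part of this residual, and the original proof omits the other part. We control that part by an elementary recurrence at the edges of the cube. Uniformly bounded discrete controls follow by duality.

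\medskip
\noindent\textbf{Keywords:} Observability, Elasticity system, Spectral collocation, Multiplier method.
\end{abstract}

\section{Introduction}

Let $\Omega=(-1,1)^d$ with $d\ge2$, let $\lambda,\mu>0$, and put $\kappa=\lambda+\mu$. The displacement of an isotropic elastic cube with fixed boundary solves
\begin{equation}\label{cont}
\begin{cases}
\phi_{tt}-\Delta^*\phi=0 & \text{in }(0,T)\times\Omega,\\
\phi=0 & \text{on }\Sigma=(0,T)\times\partial\Omega,
\end{cases}
\qquad \Delta^*=\mu\Delta+\kappa\nabla\dv .
\end{equation}
Let $\nu$ be the outer normal and $\Gamma$ the union of the faces $x_j=1$. For $T>4\sqrt{d/\mu}$ the multiplier method (Lions \cite{Lions}, see also \cite{AK}) gives
\begin{equation}\label{contobs}
|(\phi(0),\phi_t(0))|^2_{(H^1_0)^d\times (L^2)^d}\le C\int_0^T\!\!\int_\Gamma|B\phi|^2\,d\gamma\,dt,
\qquad B\phi=\mu\,\partial_\nu\phi+\kappa\,\nu\dv\phi .
\end{equation}

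To approximate boundary controls one looks for discrete versions of \eqref{contobs} with a constant independent of the discretization. These often fail already for the wave equation. We refer to \cite{Zuazua,Aydin} for finite differences and finite elements, and to \cite{BU,GU} for Legendre--Galerkin methods. For spectral collocation, Boumimez and Castro recovered uniformity by adding a second order boundary observation, first for the wave equation \cite{BCwave}. For \eqref{cont} they stated the corresponding result in \cite[Theorem 1]{BC}, for polynomials of degree $N$ and $T>4(2+N^{-1})^d\sqrt{d/\mu}$, with the extra observation
\[
R\phi=\mu\,\partial_\nu^2\phi+\kappa\,\nu\,\partial_\nu\dv\phi\qquad\text{on }\partial\Omega .
\]
They regard the scheme as \eqref{cont} with a source term, invoke the multiplier computation of \cite{Lions}, and then compare the continuous energy with the conserved discrete one.

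Here we give a direct proof of their theorem. We pair the $j$-th part of the multiplier with the scheme by integrating exactly in $x_j$ and by quadrature in the other variables. The discrete energy then appears exactly, so the comparison of energies and its factor $(2+N^{-1})^d$ disappear from the time. Also, only two opposite faces contribute to each pairing, and the nodes shared by several faces drop out. With $\Delta^*$ in place of $R$, the Cauchy--Schwarz inequality finishes the proof.

The argument printed in \cite{BC} concerns this variant, since it identifies $\Delta^*$ with $R$ on the boundary. The two differ by a tangential gradient (Remark \ref{gap}). To reach the theorem as stated we estimate this gradient in Lemma \ref{divlemma}, which has no counterpart in \cite{BC}. Thus the simplification lies in the multiplier argument. With the lemma included our text is not shorter than the original one, but we know of no other complete proof of the stated inequality.

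The multiplier is of the classical type \cite{Lions}. The discrete energy and the expansion of the residual in Lagrange polynomials are taken from \cite{BCwave,BC}. Induction on Taylor coefficients at a corner is a familiar device, used for Lam\'e eigenfunctions in \cite{DLW}. No result of these works is needed below.

In Section \ref{method} we describe the scheme and prove the inequality. Section \ref{edges} contains the proof of Lemma \ref{divlemma}, and Section \ref{control} the application to control.

\section{Spectral collocation method}\label{method}

Let $N\ge2$ and let $L_N$ be the Legendre polynomial of degree $N$. The Legendre--Gauss--Lobatto (LGL) points $-1=s_0<\dots<s_N=1$ are the zeros of $(1-s^2)L_N'(s)$, and the nodes in $\overline\Omega$ are the $d$-tuples of such points. We write $\mathbb P_N$ for the polynomials of degree at most $N$ in each variable, and $V_N$ for the fields in $(\mathbb P_N)^d$ that vanish on $\partial\Omega$. The collocation scheme determines $u:\mathbb R\to V_N$ from data $u^0,u^1\in V_N$ by
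\begin{equation}\label{scheme}
\begin{cases}
r:=u_{tt}-\Delta^*u=0 &\text{at the interior nodes},\\
u(0)=u^0,\quad u_t(0)=u^1 .
\end{cases}
\end{equation}

\begin{theorem}\label{main}
Let $d\ge2$, $\lambda,\mu>0$ and $T>8\sqrt{d/\mu}$. There is a constant $C=C(d,\lambda,\mu,T)$ such that, for every $N\ge2$, every solution of \eqref{scheme} satisfies
\begin{equation}\label{obs}
|(u^0,u^1)|^2_{(H^1_0)^d\times (L^2)^d}\le
C\left(\int_0^T\!\!\int_\Gamma|Bu|^2\,d\gamma\,dt+\frac1{N^2}\int_0^T\!\!\int_{\partial\Omega}|Ru|^2\,d\gamma\,dt\right).
\end{equation}
The same inequality holds with $\Delta^*u$ in place of $Ru$.
\end{theorem}

Since $4(2+N^{-1})^d>16$ and $N^{-2}\le1$, this contains \cite[Theorem 1]{BC}.

\begin{remark}\label{gap}
Throughout we write $w=\dv u$, and $\nabla_\tau$ for the tangential gradient on a face. The tangential derivatives of $u$ vanish on $\partial\Omega$, so that
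\begin{equation}\label{bdry}
w=\nu\cdot\partial_\nu u,\qquad |Bu|\ge\mu|\partial_\nu u|,\qquad
\Delta^*u=Ru+\kappa\nabla_\tau w\qquad\text{on }\partial\Omega .
\end{equation}
The term $\kappa\nabla_\tau w$ is dropped between formulas (8) and (9) of \cite{BC}. It need not vanish: for $d=2$ and $u^0=((1-x_1^2)(1-x_2^2),0)$ we have $\partial_2\dv u^0=4x_2$ on $x_1=1$.
\end{remark}

We collect some notation and standard facts (see \cite[Chapters 2 and 9]{CHQZ}). Constants never depend on $u$, nor on $N$ unless this is indicated. The LGL quadrature has positive weights $\omega_i$, with $\omega_0=\omega_N=\omega:=2/(N(N+1))$, and is exact up to degree $2N-1$. A polynomial $p$ of degree at most $N$ on $(-1,1)$ satisfies
\begin{gather}
|p|_{L^2}^2\le\sum_i\omega_i\,p(s_i)^2\le3|p|_{L^2}^2,\label{equiv}\\
|p'|_{L^2}\le C_0N^2|p|_{L^2},\qquad
|p(\pm1)|\le CN|p|_{L^2},\qquad
|\sqrt{1-s^2}\,p'|_{L^2}\le\sqrt2\,N|p|_{L^2}.\label{inverse}
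\end{gather}
We apply these one variable at a time. The Lagrange polynomials of the points $\pm1$ are $\Psi_+(s)=\frac\omega2(1+s)L_N'(s)$ and $\Psi_-(s)=\Psi_+(-s)$. By \eqref{equiv}, $|\Psi_\pm|_{L^2}\le\sqrt\omega$.

We use three kinds of scalar products:
\begin{itemize}
\item $(f,g)_N$ is the quadrature of $f\cdot g$ in all variables, with norm $\|\cdot\|_N$;
\item $\langle f,g\rangle_j$ is the integral of $f\cdot g$ in $x_j$, with quadrature in the other variables;
\item $(f,g)_{j,\pm}$ is the quadrature of $f\cdot g$ on the face $x_j=\pm1$, with norm $\|\cdot\|_{j,\pm}$.
\end{itemize}
If $f,g\in\mathbb P_N$, then $f\partial_kg$ has degree at most $2N-1$ in $x_k$. Hence we may integrate by parts in each of these products, and $\langle f,\partial_jg\rangle_j=(f,\partial_jg)_N$. In particular \eqref{scheme} gives
\[
(u_{tt},v)_N+a_N(u,v)=0\quad(v\in V_N),\qquad
a_N(u,v)=\mu(\nabla u,\nabla v)_N+\kappa(\dv u,\dv v)_N .
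\]
The choices $v=u_t$ and $v=u$ show that
\begin{equation}\label{energy}
E=\tfrac12\big(\|u_t\|_N^2+a_N(u,u)\big)\ \text{ is constant},\qquad
\tfrac12\tfrac{d}{dt}(u_t,u)_N=E-a_N(u,u).
\end{equation}
By \eqref{equiv} it suffices to bound $E$ by the right hand side of \eqref{obs}. We write $\|\cdot\|_\Sigma$ and $\|\cdot\|_{\Sigma_0}$ for the $L^2$ norms on $\Sigma$ and on $\Sigma_0=(0,T)\times\Gamma$. The next lemma is used only in the last step of the proof.

\begin{lemma}\label{divlemma}
Let $d\ge2$ and $\lambda,\mu,T>0$. For each $\varepsilon>0$ there is $C_\varepsilon$ such that the solutions of \eqref{scheme} satisfy
\[
N^{-2}\|\nabla_\tau w\|_\Sigma\le\varepsilon\|w\|_\Sigma+C_\varepsilon N^{-1}\big(\|Ru\|_\Sigma+\sqrt E\big).
\]
Moreover, if $Ru=0$ on $\Sigma$, then $w=0$ on $\Sigma$.
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
\emph{Step 1: the multiplier identity.} Let $M_j=(x_j+2)\partial_j+\frac12$, with no sum over $j$. This operator maps $\mathbb P_N$ into itself, and
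\begin{equation}\label{M}
\partial_kM_j=M_j\partial_k+\delta_{jk}\partial_j,\qquad
\langle f,M_jf\rangle_j=\tfrac32\|f\|_{j,+}^2-\tfrac12\|f\|_{j,-}^2 .
\end{equation}
The field $M_ju$ equals $(2\pm1)\partial_ju$ on $x_j=\pm1$ and vanishes on the other faces. Put $q_j^\pm=\mu\|\partial_ju\|_{j,\pm}^2+\kappa\|w\|_{j,\pm}^2$. Integration by parts and \eqref{M} give
\begin{align*}
\langle u_{tt},M_ju\rangle_j&=\tfrac{d}{dt}\langle u_t,M_ju\rangle_j,\\
-\langle\Delta^*u,M_ju\rangle_j
&=\mu\langle\nabla u,\nabla M_ju\rangle_j+\kappa\langle w,\dv M_ju\rangle_j-3q_j^++q_j^-\\
&=\mu\|\partial_ju\|_N^2+\kappa(w,\partial_ju_j)_N-\tfrac32q_j^++\tfrac12q_j^- .
\end{align*}
The first two terms of the last line sum over $j$ to $a_N(u,u)$. By \eqref{energy},
\begin{equation}\label{identity}
F'+E+\frac12\sum_jq_j^-=\frac32\sum_jq_j^++\sum_j\langle r,M_ju\rangle_j,
\qquad F=\sum_j\langle u_t,M_ju\rangle_j-\frac12(u_t,u)_N .
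\end{equation}
Since $u=0$ at $x_j=\pm1$, we have $|u|^2\le\frac12\int_{-1}^1|\partial_ju|^2dx_j$ pointwise. Hence $\|u\|_N\le\|\partial_ju\|_N$ and $\|M_ju\|_N\le\frac72\|\partial_ju\|_N$. As $\langle f,f\rangle_j\le\|f\|_N^2$ on $\mathbb P_N$,
\[
|F|\le4\sqrt d\,\|u_t\|_N\|\nabla u\|_N\le4\sqrt{d/\mu}\;E .
\]
Set $X=\sqrt E+\|\partial_\nu u\|_\Sigma$. We integrate \eqref{identity} over $(0,T)$ and use $T>8\sqrt{d/\mu}$, \eqref{bdry} and \eqref{equiv} to obtain
\begin{equation}\label{X}
X^2\le C\|Bu\|_{\Sigma_0}^2+C\sum_j\int_0^T|\langle r,M_ju\rangle_j|\,dt .
\end{equation}

\emph{Step 2: the residual.} Consider a line of nodes parallel to the $x_j$-axis. If it lies in $\partial\Omega$, then $M_ju=0$ on it. Otherwise $r$ vanishes at its $N-1$ interior nodes, so $r=\sum_\pm\Psi_\pm(x_j)\,r|_{x_j=\pm1}$ on it. Since $r=-\Delta^*u$ on $\partial\Omega$,
\begin{equation}\label{residual}
\langle r,M_ju\rangle_j=-\sum_\pm(\Delta^*u,g_j^\pm)_{j,\pm},
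\qquad g_j^\pm=\int_{-1}^1\Psi_\pm(x_j)\,M_ju\,dx_j .
\end{equation}
By Cauchy--Schwarz, $\|g_j^\pm\|_{j,\pm}\le\sqrt\omega\,\|M_ju\|_N\le CN^{-1}\sqrt E$. Thus \eqref{X} yields
\[
X\le C\big(\|Bu\|_{\Sigma_0}+N^{-1}\|\Delta^*u\|_\Sigma\big),
\]
which proves the theorem with $\Delta^*u$ in place of $Ru$.

\emph{Step 3: the tangential part.} We now insert $\Delta^*u=Ru+\kappa\nabla_\tau w$ in \eqref{residual}. The part $Ru$ is estimated as before. For the other part we compute $g_j^\pm$. One integration by parts and the orthogonality of $L_N$ to lower degrees give
\[
\int_{-1}^1\Psi_\pm\,p=\omega\,p(\pm1)-\frac{(\pm1)^N}{N}\int_{-1}^1L_N\,p\qquad(\deg p\le N).
\]
As $M_ju-(N+\frac12)u$ has degree less than $N$ in $x_j$, it follows that
\[
g_j^\pm=(2\pm1)\,\omega\,\partial_ju|_{x_j=\pm1}-(\pm1)^N\Big(1+\frac1{2N}\Big)\hat u,
\qquad \hat u=\int_{-1}^1L_N(x_j)\,u\,dx_j .
\]
The field $\hat u$ vanishes on the boundary of the face, and $|L_N|_{L^2}\le N^{-1/2}$. Therefore
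\[
|(\nabla_\tau w,\hat u)_{j,\pm}|=\Big|\sum_{k\ne j}(w,\partial_k\hat u_k)_{j,\pm}\Big|\le CN^{-1/2}\|w\|_{j,\pm}\sqrt E ,
\]
and \eqref{X} gives
\begin{equation}\label{almost}
X\le C\big(\|Bu\|_{\Sigma_0}+N^{-1}\|Ru\|_\Sigma+N^{-2}\|\nabla_\tau w\|_\Sigma+N^{-1/2}\|w\|_\Sigma\big).
\end{equation}
By Lemma \ref{divlemma}, the last two terms add up to at most
$(\varepsilon+C_\varepsilon N^{-1}+N^{-1/2})X+C_\varepsilon N^{-1}\|Ru\|_\Sigma$.
Fixing a small $\varepsilon$ and then a large $N_0$, we obtain \eqref{obs} for $N\ge N_0$. For each $N<N_0$ the solutions form a finite dimensional space, on which these two terms are seminorms that vanish whenever $\|Ru\|_\Sigma$ does. They are therefore bounded by $C_N\|Ru\|_\Sigma$, and \eqref{almost} gives \eqref{obs} for these finitely many $N$ as well.
\end{proof}

\section{The divergence on the boundary}\label{edges}

By \eqref{inverse}, the estimate in Lemma \ref{divlemma} is clear for large $\varepsilon$. The first inequality in \eqref{inverse} can be sharp in order only because of the behavior of $p$ near $\pm1$, so we examine $w$ near the edges of the cube.

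\begin{proof}[\textbf{Proof of Lemma \ref{divlemma}}]
Write $D_j=N^{-2}\partial_j$ and $D_t=N^{-2}\partial_t$. By \eqref{inverse} the operators $D_j$ are uniformly bounded on $\mathbb P_N$ in $L^2$. After permuting the coordinates, it is enough to treat $w$ and $D_2w$ on the faces $x_1=\pm1$.

Let $e=\{x\in\overline\Omega:|x_1|=|x_2|=1\}$ and $x''=(x_3,\dots,x_d)$. Let $|f|_e^2$ be the quadrature of $f^2$ on $e$, restricted to the interior nodes in $x''$. For $d=2$ this is the sum of $f^2$ over the four corners. On $\mathbb P_N$ we have $|f|_e\le C|f|_{L^2(e)}$. Conversely, $|f|_{L^2(e)}\le|f|_e$ for $f=D_1^iD_2^ku_l$, because such an $f$ vanishes at the omitted nodes.

\emph{Step 1: Taylor coefficients at the edges.} Call a space derivative $D^\alpha u_l$ \emph{even} if $\alpha_1+\delta_{1l}$ is even, and call $\alpha_1+\alpha_2$ its \emph{rank}. We claim that, at every time, an even derivative of rank $n$ satisfies
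\begin{equation}\label{claim}
|D^\alpha u_l|_e\le C_\alpha N^{-3}\rho_n,\qquad
\rho_n=\sum_{k=0}^n|D_t^kRu|_{L^2(\partial\Omega)} .
\end{equation}
We argue by induction on $n$, for all solutions at once. Since $D_3,\dots,D_d$ are bounded in $L^2(e)$, we only need to consider $D_1^iD_2^{n-i}u_l$. This vanishes on $e$ if $i=0$ or $i=n$, which settles $n\le1$.

Let $n\ge2$, and write $f\equiv g$ if $|f-g|_e\le C_nN^{-3}\rho_n$. The following terms are $\equiv0$:
\begin{itemize}
\item[(a)] even derivatives of $u$ of rank less than $n$, and even derivatives of the solution $D_t^2u$ of rank $n-2$, by the induction hypothesis;
\item[(b)] $N^{-4}Ru$ and its tangential $D$-derivatives, taken on the faces $x_1=\pm1$ or on the faces $x_2=\pm1$, by \eqref{inverse}.
\end{itemize}

We first show that
\begin{equation}\label{rsmall}
N^{-4}D_1^iD_2^kr_l\equiv0\qquad\text{if } i,k\ge1,\quad i+k=n-2,\quad i+\delta_{1l}\text{ is even}.
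\end{equation}
Let $\Pi_jf=\sum_\pm\Psi_\pm(x_j)f|_{x_j=\pm1}$. When $x''$ is an interior node, $(1-\Pi_1)(1-\Pi_2)r$ vanishes at all nodes $(x_1,x_2)$, and hence $r=\Pi_1r+\Pi_2r-\Pi_1\Pi_2r$. By \eqref{inverse}, $\Psi_\pm^{(m)}=O(N^{2m})$ at both endpoints. Thus
\[
|D_1^iD_2^kr_l|_e\le C_n\big(|D_2^kr_l|_e+|D_1^ir_l|_e+|r_l|_e\big).
\]
By \eqref{bdry}, $r_l=-(Ru)_l-\kappa(1-\delta_{jl})\partial_l\partial_ju_j$ on $x_j=\pm1$. We use this with $j=1,2,1$ in the three terms respectively, and divide by $N^4$. Apart from terms of type (b), we meet only $D_lD_1D_2^ku_1$, $D_lD_1^iD_2u_2$ and $D_lD_1u_1$. These are of type (a), so \eqref{rsmall} holds.

Now let $y_i=D_1^iD_2^{n-i}u_1$ for odd $i$, and $y_i=D_1^iD_2^{n-i}u_2$ for even $i$. If $d\ge3$, fix also $l\ge3$ and let $z_i=D_1^iD_2^{n-i}u_l$ for even $i$. We must show that all of these are $\equiv0$. Substituting $r=u_{tt}-\Delta^*u$ in \eqref{rsmall} produces only even derivatives. Discarding those of type (a), we find for $1\le i\le n-3$
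\begin{equation}\label{rec}
\begin{aligned}
\mu y_i+\kappa y_{i+1}+(\mu+\kappa)y_{i+2}&\equiv0 &&(i\text{ odd}),\\
(\mu+\kappa)y_i+\kappa y_{i+1}+\mu y_{i+2}&\equiv0 &&(i\text{ even}),\\
z_i+z_{i+2}&\equiv0 &&(i\text{ even}).
\end{aligned}
\end{equation}
Applying (b) to $D_2^{n-2}Ru$ on $x_1=\pm1$ gives $y_2\equiv z_2\equiv0$. So every $z_i\equiv0$. Moreover $\theta_1y_i\equiv\theta_iy_1$ for $1\le i\le n-1$, where
\[
\theta_{2m}=(-1)^m(m-1)\kappa,\qquad \theta_{2m+1}=(-1)^m\big(\mu-(m-1)\kappa\big),
\]
because this sequence solves the first two lines of \eqref{rec} exactly and has $\theta_2=0$. Since $\kappa>\mu>0$, we have $\theta_i\ne0$ for $i\ne2$. It remains to see that $y_1\equiv0$. For this we apply (b) to $D_1^{n-2}Ru$ on $x_2=\pm1$.
\begin{itemize}
\item If $n$ is odd, the first component gives $y_{n-2}\equiv0$, and hence $\theta_{n-2}y_1\equiv0$.
\item If $n$ is even, the second component and (a) give $(\mu+\kappa)y_{n-2}+\kappa y_{n-1}\equiv0$. For $n=2$ this says $y_1\equiv0$, since $y_0=0$ on $e$. For $n\ge4$ it is the second line of \eqref{rec} with $i=n-2$, since $y_n=0$ on $e$. Hence $\theta_ny_1\equiv\theta_1y_n\equiv0$.
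\end{itemize}
This proves \eqref{claim}. On $x_1=\pm1$ we have $w=N^2D_1u_1$, and therefore
\begin{equation}\label{jets}
|D_2^mw|_{L^2(e)}\le C_mN^{-1}\rho_{m+1}\qquad(m\ge0).
\end{equation}
If $Ru=0$ on $\Sigma$, all these derivatives vanish, so the polynomial $w$ vanishes on $x_1=\pm1$. This is the second assertion of the lemma.

\emph{Step 2: from the edges to the faces.} Let $p$ be a polynomial of degree at most $N$ in one variable, $D=N^{-2}\,d/ds$ and $A>0$. On the part of $(-1,1)$ at distance at least $AN^{-2}$ from the endpoints, the last inequality in \eqref{inverse} bounds the $L^2$ norm of $Dp$ by $\sqrt{2/A}\,|p|_{L^2}$. On each remaining end interval we expand $Dp$ at the endpoint by Taylor's formula with $K$ terms. By Young's convolution inequality, the integral remainder has $L^2$ norm at most
\[
\frac{A^K}{K!}\,|D^{K+1}p|_{L^2}\le\frac{A^KC_0^{K+1}}{K!}\,|p|_{L^2}.
\]
Choosing first $A$ and then $K$ large, in terms of $\varepsilon$ only, we get
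\[
|Dp|_{L^2}\le\varepsilon|p|_{L^2}+C_\varepsilon N^{-1}\sum_{m=1}^K\sum_\pm|D^mp(\pm1)| .
\]
We apply this to $w$ in the variable $x_2$ on the faces $x_1=\pm1$, take $L^2$ norms in $(t,x'')$ and use \eqref{jets}. Summing over all faces and tangential directions, and renaming $\varepsilon$, we obtain with $n=K+1$
\begin{equation}\label{faces}
N^{-2}\|\nabla_\tau w\|_\Sigma\le\varepsilon\|w\|_\Sigma+C_\varepsilon N^{-2}\sum_{k=0}^n\|D_t^kRu\|_\Sigma .
\end{equation}

\emph{Step 3: the time derivatives.} By \eqref{scheme}, $\|u_{tt}\|_N\le\|\Delta^*u\|_N$. Hence \eqref{equiv} and \eqref{inverse} show that the solution $D_tu$ has energy at most $CE$. They also give $\|Ru\|_\Sigma\le CN^3\sqrt E$, so $\|D_t^mRu\|_\Sigma\le C_mN^3\sqrt E$ for every $m$. We use the standard interpolation inequality \cite[Chapter 5]{AF}
\[
h^k|f^{(k)}|_{L^2(0,T)}\le C_{m,T}\big(|f|_{L^2(0,T)}+h^m|f^{(m)}|_{L^2(0,T)}\big),\qquad 0\le k\le m,\quad 0<h\le1,
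\]
at each point of $\partial\Omega$, with $m=3n$ and $h=N^{-2-1/n}$. For $k\le n$ it gives
\[
N^{-1}\|D_t^kRu\|_\Sigma\le C_n\big(\|Ru\|_\Sigma+N^{-3}\|D_t^{3n}Ru\|_\Sigma\big)\le C_n\big(\|Ru\|_\Sigma+\sqrt E\big).
\]
Inserting this in \eqref{faces} completes the proof.
\end{proof}

\section{Application: boundary control}\label{control}

As in \cite{Lions,BC}, observability gives controls by duality. We keep the hypotheses of Theorem \ref{main} and write the controlled scheme in transposed form. Given $y^0,y^1\in V_N$, let $y:[0,T]\to V_N$ solve
\[
(y_{tt},v)_N+a_N(y,v)=-\int_\Gamma f\cdot Bv\,d\gamma-\frac1N\int_{\partial\Omega}g\cdot Rv\,d\gamma\qquad(v\in V_N),
\]
with $y(0)=y^0$ and $y_t(0)=y^1$. Here $f$ plays the role of the Dirichlet control and $g$ is an auxiliary control. Testing with the solutions $u$ of \eqref{scheme}, we see that $y(T)=y_t(T)=0$ if and only if
\[
\int_{\Sigma_0}f\cdot Bu+\int_\Sigma g\cdot N^{-1}Ru=(y^1,u^0)_N-(y^0,u^1)_N\qquad\text{for all such }u .
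\]
By \eqref{obs}, the right hand side is a bounded linear functional of $(Bu,N^{-1}Ru)\in L^2(\Sigma_0)^d\times L^2(\Sigma)^d$. The Riesz theorem therefore provides null controls with
\[
\|f\|_{\Sigma_0}+\|g\|_\Sigma\le C\Big(\|y^0\|_N+\sup_{0\ne v\in V_N}\frac{(y^1,v)_N}{|v|_{(H^1_0)^d}}\Big),
\]
where $C$ is independent of $N$. We do not address the convergence of these controls as $N\to\infty$.

\end{document}
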